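# Locating the Maximizer of a Regression Function from $r$ Stored Observations: Exact Rate Exponents and Strong Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best-$r$-point-average (BRPA) estimator reads the data once, stores $r$ observations and only compares responses. We determine what any procedure with this storage can achieve, for a uniform random design on $[0,1]^d$. If the regression function falls away from its maximum like the $\beta$-th power of the distance and the errors are normal, the minimax rate is $n^{-\rho_r}$ up to logarithmic factors, where
$$\rho_r=\min\Big\{\frac1{2\beta+d},\ \frac{1-3^{-r}}{2\beta+2d/3}\Big\}.$$
A comparison rule attains this rate under every error distribution. If the maximum is only assumed to be well separated, with near-optimal sets of positive volume, two stored observations give strong consistency under every error distribution. No average of all the stored design points does so.

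**Key words:** BRPA estimator, nonparametric regression, limited memory, minimax rate, strong consistency

Let observations arrive one at a time from the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,2,\dots, \tag{1}$$
where the unknown function $m$ on $D=[0,1]^d$ has a unique maximizer $x_0$, which we wish to estimate. One approach is to smooth the data and maximize the fitted function, as in Müller [1].

The BRPA estimator of Changchien [2] instead averages the design points with the $r$ largest responses. Chen et al. [3] gave its first consistency and rate results, and further results are in [4–6]. Zhu and Gao [7] proved strong consistency for errors that are bounded above. These results restrict the upper tail of the errors. In return, BRPA needs very little: it holds $r$ observations and updates them by comparisons. It is natural to ask how much accuracy this economy must cost.

We call a procedure an **$r$-register rule** if it has $r$ initially empty registers, each able to hold one observation, and no other memory. At time $t$ it either discards $(X_t,Y_t)$ or writes it into one register, erasing the old content. The decision may be any measurable function of $t$, the contents, the new observation and fresh random coins. The estimate is any function of the contents. A **comparison rule** uses the responses only through their order. BRPA is a comparison rule.

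Inference with finitely many memory states goes back to Cover [8] and Hellman and Cover [9]. Braverman et al. [10] showed that detecting a coin bias $n^{-c}$ from $n$ tosses needs polynomially many states when $c>1/3$. Bounds that count states do not apply here, because one real observation contains infinitely many bits. Quan and Lin [11] studied one-pass regression with stored summary statistics. The closest model known to us is that of Immorlica et al. [12], who also store data points, but require each to be deleted within a bounded time. We know of no earlier minimax result for $r$-register rules.

This paper finds the exact rate exponent for every $r$, and settles how many registers are needed for a stored design point to be strongly consistent under all error distributions. The main work is the lower bound. Its one-register case adapts the comparison between second moment and mean difference that Paterson et al. [13] used for the overhang of a stack of blocks. The upper bound uses a coarse-to-fine search, as in Arias-Castro et al. [14].

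## 1 Main Results and Their Proofs

We write $|x|$ for the maximum norm, $L=\log(n+1)$ and $A(\delta)=\{x:m(x_0)-m(x)\le\delta\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $r,d$ and the quantities $\beta,c_1,c_2,\omega,\kappa$ introduced below. The conditions are as follows.

**A1** $m$ is measurable and has the unique maximizer $x_0$.

**A2** Every $A(\delta)$, $\delta>0$, has positive volume, and $\sup_{x\in A(\delta)}|x-x_0|\to0$ as $\delta\to0$.

**A3** For given $\beta>0$ and $0<c_1<c_2$, and all $x\in D$,
$$c_1|x-x_0|^\beta\le m(x_0)-m(x)\le c_2|x-x_0|^\beta .$$

**B** The $X_i$ are i.i.d. uniform on $D$ and independent of the errors.

**C** The $\varepsilon_i$ are i.i.d. with an arbitrary distribution $F$. We let $\omega>0$ be the length of some interval with probability at least $1/2$.

Let $\mathcal M$ be the class of functions satisfying A1 and A3, and let $\rho_r$ be as in the abstract.

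**Theorem 1** Assume B and C, and fix $r\ge1$.

(a) Let $F=N(0,1)$ and $h_n=n^{-\rho_r}L^{-(r+3)/(3\beta+d)}$. Then
$$\liminf_{n\to\infty}\ \inf_{\hat x_n}\ \sup_{m\in\mathcal M}P\big(|\hat x_n-x_0|\ge h_n/2\big)\ge\frac12,$$
where the infimum is over all $r$-register rules, including those that know $n$, $F$ and $\mathcal M$.

(b) There is an $r$-register comparison rule, depending only on $n,r,d$ and an integer $\kappa\ge(2c_2/c_1)^{1/\beta}$, whose estimate is the design point in register 1 and satisfies
$$P\big(|\hat x_n-x_0|>C(L^9/n)^{\rho_r}\big)\le e^{-cL^2}$$
for all $n\ge C$, all $m\in\mathcal M$ and every $F$.

**Theorem 2** Assume B and C.

(a) There is one 2-register comparison rule whose design point in register 1 converges to $x_0$ almost surely, for every $F$ and every $m$ satisfying A1 and A2.

(b) Let $F$ be standard logistic. For every $r$ and every $r$-register rule, there is an $m$ satisfying A1 and A2 for which the average of the stored design points fails to converge to $x_0$ with positive probability. In particular, one register is not enough in (a).

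**Remark 1** The exponent $1/(2\beta+d)$ is the minimax exponent with unlimited storage; see (10) below, and [14] for the analogous density problem. Hence, under normal errors, $r$ registers achieve it **if and only if**
$$3^{r-1}\ge 1+2\beta/d .$$
One register never does, since $\rho_1=1/(3\beta+d)$.

**Remark 2** Conditions A1 and A2 are those of [7]. Theorem 2(a) removes the bound on the errors assumed there, by changing the replacement rule. Our rules use low-order digits of the stored design points as counters. They are meant to show what is attainable, and we make no claim about their practical performance. The lower bound covers every coding device of this kind.

We need three lemmas. For $n\ge2$ put
$$\chi(y,u)=\frac{y^2}{|y|+|u|+1/n}.$$
This is increasing in $|y|$, and $\chi(2y,u)\le4\chi(y,u)$.

**Lemma 1** Let $(U_t,\mathcal F_t)_{s\le t\le t_1}$ be a $[0,1]$-valued martingale under a finite measure $\nu$. Let $\mu_t$ be the image of $\nu$ under $U_t$, and set
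$$H=\int E_\nu\,\chi(U_{t_1}-U_s,\ U_s-x)\,\mu_s(dx).$$
Then
$$\sum_{t>s}\int E_\nu\,\chi(U_t-U_{t-1},\ U_{t-1}-x)\,\mu_{t-1}(dx)\le128LH. \tag{2}$$
For $s<b<t_1$, let $\mathcal E_b\in\mathcal F_b$ and let $e_b\in(b,t_1]$ be stopping times. If the intervals $(b,e_b]$ for which $\mathcal E_b$ occurs are disjoint, then also
$$\sum_b\int E_\nu\big[1_{\mathcal E_b}\,\chi(U_{e_b}-U_b,\ U_b-x)\big]\,\mu_{b-1}(dx)\le128LH. \tag{3}$$

**Proof** Let $\Psi$ be even with $\Psi''(u)=1/(|u|+1/n)$, so that $|\Psi'|\le L$ on $[-1,1]$. Put
$$R(y,u)=\Psi(u+y)-\Psi(u)-\Psi'(u)y=y^2\int_0^1(1-z)\Psi''(u+zy)\,dz .$$
For $u,u+y\in[-1,1]$ we have
$$\chi/2\le R\le8L\chi .$$
The left inequality is immediate. For the right one, the integral gives $R\le2\chi$ if $|u|\ge2|y|$ or $|y|\le1/n$. Otherwise $R\le2L|y|$ and $\chi\ge|y|/4$.

Let $\Phi_t(z)=\int\Psi(z-x)\mu_t(dx)$. This function is convex in $z$, and it is nondecreasing in $t$ by Jensen's inequality. Take two copies $U,U'$ under $\nu\otimes\nu$, with total increments $y,y'$, and put $u=U_s-U'_s$. The linear term in $R$ integrates to zero, and $\chi(y-y',u)\le4\chi(y,u)+4\chi(y',u)$. Hence
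$$E_\nu\Phi_{t_1}(U_{t_1})-E_\nu\Phi_s(U_s)=E_{\nu\otimes\nu}R(y-y',u)\le64LH. \tag{4}$$
Moreover,
$$E_\nu[\Phi_t(U_t)-\Phi_{t-1}(U_{t-1})]\ge\int E_\nu R(U_t-U_{t-1},U_{t-1}-x)\,\mu_{t-1}(dx).$$
Summing over $t$ gives (2).

For (3), put $G_s=\Phi_s(U_s)$ and $G_t=\Phi_{t-1}(U_t)$ for $t>s$. This is a submartingale whose total expected increase is at most the left side of (4). We have
$$G_{e_b}-G_b\ge\Phi_{b-1}(U_{e_b})-\Phi_{b-1}(U_b).$$
By optional stopping, the $b$-th term of (3) is therefore at most $2E_\nu[1_{\mathcal E_b}(G_{e_b}-G_b)]$. The variable $\sum_b1\{\mathcal E_b,\ b<t\le e_b\}$ is $\mathcal F_{t-1}$-measurable and at most 1. So these expectations add up to at most the total expected increase of $G$. This proves Lemma 1.

The next lemma is the central one. It applies to any i.i.d. data.

**Lemma 2** Let $W_1,\dots,W_n$ be i.i.d. with law $P$, and let $S_t$ be the contents of a deterministic $r$-register rule after time $t$. Let $0\le f\le1$. Suppose that $E\xi(W_1)=0$ and $|\xi|\le1_I$ for a set $I$ with $P(I)=q$. Then
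$$\Big|E\Big[f(S_n)\sum_{t=1}^n\xi(W_t)\Big]\Big|\le C\,L^{(r+1)/3}\,q^{1/3}\,n^{(1-3^{-r})/2}.$$

**Proof** For every configuration $S$, let $v_t(S)$ be the expectation of $f(S_n)$ when the rule continues from $S_t=S$. Then $V_t=v_t(S_t)$ is a $[0,1]$-valued martingale. With $\Delta_t=V_t-V_{t-1}$, the expression to be bounded is $|\sum_tE\,\xi(W_t)\Delta_t|$.

*Step 1: one observation.* Let $g$ range over the $O(L)$ numbers $2^u/n\le1$, $u=0,1,\dots$. Write $P_{t-1}$ and $E_{t-1}$ for conditioning on the past, and define
$$p_t(g)=P_{t-1}(g<|\Delta_t|\le2g),$$
$$\alpha_{t,i}(g)=P_{t-1}(W_t\in I,\ W_t\text{ is written into register }i,\ |\Delta_t|\le2g).$$
Put $\Gamma_t=q/n+\sum_{g,i}2g\min\{\alpha_{t,i}(g),p_t(g)\}$.

Let $\Omega$ be the event that $W_t$ is written, and $\Omega_I=\Omega\cap\{W_t\in I\}$. Splitting according to the size of $|\Delta_t|$ gives $E_{t-1}[|\Delta_t|;\Omega_I]\le\Gamma_t$.

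On $\Omega^c$ the increment $\Delta_t$ equals a number $Z$ determined by the past. Since $\xi$ is centered,
$$|Z\,E_{t-1}[\xi;\Omega^c]|\le|Z|\min\{P_{t-1}(\Omega^c),P_{t-1}(\Omega_I)\}.$$
The part of $\Omega_I$ where $|\Delta_t|>|Z|$ contributes at most $E_{t-1}[|\Delta_t|;\Omega_I]$. The other part contributes at most $q/n$ if $|Z|\le1/n$. If instead $g<|Z|\le2g$, it contributes at most $2g\min\{p_t(g),\sum_i\alpha_{t,i}(g)\}$. Thus
$$|E_{t-1}\xi(W_t)\Delta_t|\le3\Gamma_t .$$
It remains to bound, for each fixed register $i$,
$$\sum_{t,g}g\,E\min\{\alpha_{t,i}(g),p_t(g)\}. \tag{5}$$

*Step 2: the ages of the other registers.* Put $T_j=\lceil n^{3^{j-r}}\rceil$ for $1\le j\le r$. The age of a register at time $t$ is $t$ minus the time of its last write before $t$, or $\infty$ if there was none. Let $a_1\le\dots\le a_{r-1}$ be the ages of the registers other than $i$, and put $a_r=\infty$. Say that $t$ has *class* $j$ if $j$ is the least index with $a_j>T_j$.

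Fix $j$, and cut time into at most $2n/T_j$ blocks of length at most $T_j$. Fix a block $(t_0,t_1]$, condition on $S_{t_0}$, and let
$$\sigma^2=E[(V_{t_1}-V_{t_0})^2\mid S_{t_0}].$$
If a time $t$ in this block has class $j$, then fewer than $j$ registers other than $i$ were written during $(t_0,t)$. List them as $i_1,\dots,i_k$ in the order of their last writes, which occurred at times $\mathbf b=(b_1<\dots<b_k)$. Then $t-b_{k+1-u}\le T_u$ for $u\le k$. Call a pair $(t,\mathbf b)$ with this property *admissible*. There are at most $T_1\cdots T_j$ such pairs.

The number of possible lists depends only on $r$, so we fix the list. Let $\mathcal E_t(\mathbf b)$ be the event that, apart from $i$, exactly these registers were written during $(t_0,t)$, with last writes at $\mathbf b$. We shall show that
$$\sum_{(t,\mathbf b)\text{ admissible}}\sum_g g\,E\big[\min\{\alpha_{t,i}(g),p_t(g)\};\mathcal E_t(\mathbf b)\big]\le CL^{(r+1)/3}(qT_1\cdots T_j)^{1/3}\sigma . \tag{6}$$

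*Step 3: two copies that share stored observations.* For $0\le l\le k$, take times $t_0<b_1<\dots<b_l<t_1$ and values $\mathbf w=(w_1,\dots,w_l)$. Put $b_0=t_0$, and define the following.

- $\mathcal E(\mathbf b)$ is the event that, for each $u\le l$, register $i_u$ is written at time $b_u$ and not again up to time $b_l$.
- $e(\mathbf b)$ is the first time after $b_l$ at which one of $i_1,\dots,i_l$ is written, or $t_1$ if there is none in the block.
- $\nu_{\mathbf b,\mathbf w}$ is the law of the block with $W_{b_u}$ set equal to $w_u$ for $u\le l$, restricted to $\mathcal E(\mathbf b)$.

Under $\nu_{\mathbf b,\mathbf w}$, the process $U_t=V_{t\wedge e(\mathbf b)}$, $t\ge b_l$, is a martingale. Let $\mu_t$ and $H(\mathbf b,\mathbf w)$ be its quantities from Lemma 1. For $l=0$ we have $H\le\sigma$, because $\chi(y,0)\le|y|$. We claim that, for $l<k$,
$$\sum_{b_l<b<t_1}\int H\big((\mathbf b,b),(\mathbf w,w)\big)\,P(dw)\le1024\,L\,H(\mathbf b,\mathbf w). \tag{7}$$

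The integrand equals the integral of $\chi(y,V_b-V'_b)$ over two copies under $\nu_{(\mathbf b,b),(\mathbf w,w)}^{\otimes2}$, where $y=V_{e(\mathbf b,b)}-V_b$. Put $u=V_{b-1}-V'_{b-1}$. By considering which of $|y|,|\Delta_b|,|\Delta'_b|$ is largest, we get
$$\chi(y,V_b-V_b')\le2\chi(y,V_b-V'_{b-1})+3\chi(\Delta_b,u)+3\chi(\Delta_b',u).$$
The last two terms have the same integral, by symmetry.

In the first two terms, the second copy enters only through $V'_{b-1}$. On its event $\mathcal E(\mathbf b,b)$, this variable has a law bounded by the measure $\mu_{b-1}$ belonging to $(\mathbf b,\mathbf w)$, and that measure does not depend on $w$. Replace the law by $\mu_{b-1}$ and integrate over $w$. The first copy then has the law $\nu_{\mathbf b,\mathbf w}$, restricted to $\mathcal E(\mathbf b,b)$.

The intervals $(b,e(\mathbf b,b)]$ for which $\mathcal E(\mathbf b,b)$ occurs are disjoint, because each ends no later than the next write to $i_{l+1}$. So (3) bounds the sum over $b$ of the first term, and (2) bounds the sum of the second. This gives (7), with constant $(2+6)\cdot128$. Iterating (7) up to $l=k$ yields
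$$\sum_{\mathbf b}\int H(\mathbf b,\mathbf w)\,P^k(d\mathbf w)\le(1024L)^k\sigma . \tag{8}$$

*Step 4: Hölder's inequality.* Fix an admissible $(t,\mathbf b)$, a vector $\mathbf w$ and a scale $g$. Write $\nu=\nu_{\mathbf b,\mathbf w}$. On $\mathcal E_t(\mathbf b)$ we have $e(\mathbf b)\ge t$, and all registers other than $i$ have fixed contents. The value that $V_t$ would take if $w$ were written into register $i$ is therefore a fixed function of $w$. Let $\pi$ be the image of $P|_I$ under this function. It has total mass $q$.

For an interval $J=[ug,(u+1)g)$, $u\in\mathbb Z$, set
$$\pi_J=\pi\big([(u-2)g,(u+3)g)\big),\qquad \lambda_J=\nu\big(\mathcal E_t(\mathbf b),\ V_{t-1}\in J\big),$$
$$\gamma_J=\nu\big(\mathcal E_t(\mathbf b),\ V_{t-1}\in J,\ g<|\Delta_t|\le2g\big).$$
The integral $\phi_J$ of $\min\{\alpha_{t,i}(g),p_t(g)\}$ over $\mathcal E_t(\mathbf b)\cap\{V_{t-1}\in J\}$ is at most $\min\{\pi_J\lambda_J,\gamma_J\}$. Hence
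$$g\phi_J\le\pi_J^{1/3}\,(g\lambda_J\gamma_J)^{1/3}\,(g^2\gamma_J)^{1/3}. \tag{9}$$
Sum over $J$, $g$ and admissible $(t,\mathbf b)$, and integrate with respect to $P^k(d\mathbf w)$. The three factors have the following totals.

- Since $\sum_J\pi_J=5q$, the total of $\pi_J$ is at most $CLqT_1\cdots T_j$.
- We have $\lambda_J\le\mu_{t-1}(J)$. Also $\chi(\Delta_t,V_{t-1}-x)\ge g/3$ when $|\Delta_t|>g$ and $x,V_{t-1}\in J$. By (2) and (8), the total of $g\lambda_J\gamma_J$ is at most $CL^{k+1}\sigma\le CL^r\sigma$.
- For each $t$ the events $\mathcal E_t(\mathbf b)$ are disjoint. So the total of $g^2\gamma_J$ is at most $\sum_tE\Delta_t^2=\sigma^2$.

Hölder's inequality applied to (9) now gives (6).

Finally, the values $E\sigma^2$ of the different blocks add up to at most 1. Thus the values $E\sigma$ add up to at most $(2n/T_j)^{1/2}$. For every $j$,
$$(n/T_j)^{1/2}(T_1\cdots T_j)^{1/3}\le Cn^{\frac12-\frac{3^j}{2\cdot3^r}+\frac{3^j-1}{2\cdot3^r}}=Cn^{(1-3^{-r})/2}.$$
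Summing over lists, classes and registers bounds (5) as required. This proves Lemma 2.

We now construct the rule of Theorem 1(b). Put $\tau=n/L^9$, and let $k^*$ be the largest integer with $2^{k^*d}\le\tau$. A *cell of order $k$* is a dyadic cube of side $2^{-k}$. The distance between cells of one order is the maximum-norm distance between their integer indices.

*Labels.* Let $y(x)$ be the fractional part of $2^{k^*}$ times the first coordinate of $x$. Cut $[0,1)$ into equal intervals, so that $y(x)$ encodes a parity bit and a *note* with at most $CL^2$ values. Cut each interval again into $2K+1$ equal parts, to encode a *counter* in $\{-K,\dots,K\}$. These three items form the *label* of $x$. All labels have the same probability within any cell of order at most $k^*$. The bit and the note can be read without knowing $K$.

*Turns.* Time is divided in advance into turns, each assigned to one register. During its turn, the register waits for an observation in a required set with a required label. The required bit is the parity of the number of that register's turns so far. The rule can therefore see whether it has already written, and it writes only once. In a register's first turn the requirement is fixed in advance, and every observation meeting it is written.

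*Search.* There are stages $k=1,\dots,k^*$. Stage $k$ has a *center*, a cell of order $k$, which is arbitrary for $k=1$. Its *candidates* are the cells within distance $M=2\kappa+1$ of the center.

Every pair of candidates plays one *duel*, described below. Positions outside $D$ are filled by dummy duels, so the schedule is fixed. The stage selects the first candidate that has beaten all candidates at distance more than $\kappa$ from itself, or the center if there is none. If $k<k^*$, a final turn moves register 1 into a subcell of the selected cell, and this subcell is the next center.

Register 1 always holds a point of a candidate cell. Its required set is the center unless stated otherwise. Its note records the index of the center modulo $2M+1$, the duel results of the stage, and a tally of size $O(L^2)$. The stored point and its note thus determine the center. The note is copied at each write unless it is being updated. For the other registers the required set is $D$.

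*Duels.* At stage $k$ put $q=2^{-kd}$ and
$$B_1=\max\{1/q,\ \tau^{3^{1-r}}\},\qquad B_j=\min\{\tau,B_{j-1}^3\}\quad(2\le j\le r),$$
so that $B_r=\tau$. Let $N_1$ be the largest odd integer not exceeding $(qB_1)^{2/3}$. For $j\ge2$, let $N_j$ be the largest odd integer not exceeding $B_j/B_{j-1}$.

Register $j$ uses the counter range $K_j=\lceil L\sqrt{N_j}\rceil$, and additions are truncated at $\pm K_j$. A turn lasts $\lceil K_1L^4/q\rceil$ observations for register 1, and $\lceil K_jL^4\rceil$ for register $j\ge2$.

A *level-1 vote* between cells $Q,Q'$ uses one turn to reset counter 1 to zero. It then repeats the following two turns $N_1$ times.

1. Store an observation from $Q'$ with the counter unchanged, without looking at its response.
2. Give each incoming observation from $Q$ a sign $\zeta$. With probability $1/2$, $\zeta$ is the sign of its response minus the stored response, with ties decided by a coin. Otherwise $\zeta$ is a fair random sign. Store the observation if it has the required label, whose counter is the old counter plus $\zeta$.

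A *level-$j$ vote*, $j\ge2$, resets counter $j$. It then repeats the following $N_j$ times: hold a level-$(j-1)$ vote, and add its result to counter $j$ in one turn. At every level, the result is the sign of the final counter, with zero counted as $+1$.

A duel consists of $2\lceil L^2\rceil+1$ level-$r$ votes, each followed by a turn that updates the tally. The majority wins, with $+1$ counting for $Q$.

In each turn, every observation is accepted with probability at least $cL^2$ divided by the length of the turn. Consider the *ideal run*, in which each turn continues on its own independent stream until it writes. The actual run can be coupled to agree with it except with probability $ne^{-cL^2}$.

**Lemma 3** A duel takes at most $CL^7\tau$ observations. Suppose that $h=2^{-k}\ge\tau^{-\rho_r}$, and that $m$ is everywhere larger on one of the two cells than anywhere on the other by at least $\Delta=c_2h^\beta$. Then, for $n\ge C$, the better cell wins in the ideal run with conditional probability at least $1-e^{-cL^2}$.

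**Proof** A level-1 vote takes at most $CL^5N_1^{3/2}/q\le CL^5B_1$ observations. For $j\ge2$ we have $\sqrt{N_j}\le B_{j-1}$, so a turn of register $j$ takes at most $CL^5B_{j-1}$. By induction a level-$j$ vote takes at most $CL^5B_j$. This gives the time bound.

Suppose that $Q$ is the better cell; the other case is symmetric. Let $\underline m=\inf_Qm$ and $G(u)=P(\varepsilon>u)+\frac12P(\varepsilon=u)$.

Condition on the response $y$ stored in turn 1. The two labels sought in turn 2 are equally likely. So the chances of accepting $\zeta=1$ and $\zeta=-1$ are proportional to numbers
$$p_+\ge\tfrac14+\tfrac12G(y-\underline m),\qquad p_-\le\tfrac34-\tfrac12G(y-\underline m).$$
The accepted sign is therefore positive with probability at least $\frac14+\frac12G(y-\underline m)$. Now $y\le\underline m-\Delta+\varepsilon'$, where the error $\varepsilon'$ is independent of everything before turn 1. The accepted sign thus has conditional mean at least
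$$\theta_0=\tfrac14P(|\varepsilon-\varepsilon'|\le\Delta)\ge\tfrac1{32}\min\{1,\Delta/\omega\}\ge ch^\beta .$$
The middle inequality follows by cutting the interval in C into $\lceil\omega/\Delta\rceil$ equal pieces and applying the Cauchy–Schwarz inequality.

Suppose that a vote adds $N$ signs, each with conditional mean at least $\theta\ge c/n$. Its result is a monotone function of these signs. We may therefore couple them from below with i.i.d. signs of mean $\theta'=\min\{\theta,N^{-1/2}\}$. By Hoeffding's maximal inequality, the partial sums of the latter stay within $\pm L\sqrt N$ except with probability $2e^{-(L-1)^2/2}$. In that case no truncation occurs.

The expected majority of $N$ i.i.d. signs of mean $z$ has derivative
$$N\binom{N-1}{(N-1)/2}\Big(\frac{1-z^2}4\Big)^{(N-1)/2}\ge c\sqrt N\qquad(0\le z\le N^{-1/2}).$$
Hence the vote has conditional mean at least $c\min\{1,\theta\sqrt N\}$ for large $n$.

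Apply this at each of the $r$ levels. We have
$$N_1\cdots N_r\ge3^{-r}(qB_1)^{2/3}\tau/B_1=3^{-r}\min\{q\tau,\ q^{2/3}\tau^{1-3^{-r}}\}\ge3^{-r}h^{-2\beta},$$
where the last step uses $q=h^d$ and $h\ge\tau^{-\rho_r}$. So each level-$r$ vote has conditional mean at least $c$. Hoeffding's inequality for the tally proves Lemma 3.

**Proof of Theorem 1**

(a) Write $h=h_n$. Let $z$ be the midpoint of $D$, let $z'=z+(h,0,\dots,0)$, and put $\bar c=(c_1+c_2)/2$. Choose a constant $K>1$ with
$$c_1(1+1/K)^\beta\le\bar c\le c_2(1-1/K)^\beta .$$
Let $m_0(x)=-\bar c|x-z|^\beta$. Let $m_1(x)=-\bar c|x-z'|^\beta$ when $|x-z|\le Kh$, and $m_1(x)=m_0(x)$ otherwise. For large $n$ both functions belong to $\mathcal M$, with maximizers $z$ and $z'$. Their difference is $O(h^\beta)$ and vanishes outside a cube of volume $q=(2Kh)^d$.

Append the rule's coins to the observations, so that the rule becomes deterministic. Let $f(S_n)$ be the conditional probability that $|\hat x_n-z|<h/2$. For $m_\theta=m_0+\theta(m_1-m_0)$, $0\le\theta\le1$,
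$$\frac d{d\theta}E_\theta f=E_\theta\Big[f\sum_t(m_1-m_0)(X_t)\,\varepsilon_t\Big],\qquad\varepsilon_t=Y_t-m_\theta(X_t).$$
The Cauchy–Schwarz inequality gives, for any estimator whatever,
$$|E_1f-E_0f|\le Ch^\beta(nh^d)^{1/2}. \tag{10}$$
For an $r$-register rule, discard the terms with $|\varepsilon_t|>2\sqrt L$. They contribute $O(1/n)$. The remaining summands are centered and bounded by $Ch^\beta\sqrt L$. Applying Lemma 2 under each $P_\theta$ gives
$$|E_1f-E_0f|\le CL^{(2r+5)/6}\,h^{\beta+d/3}\,n^{(1-3^{-r})/2}+C/n. \tag{11}$$
By the choice of $h_n$, at least one of (10) and (11) tends to zero. The error probabilities under $m_0$ and $m_1$ add up to at least $1-|E_1f-E_0f|$, which proves (a).

(b) There are at most $CL$ duels. By Lemma 3 the schedule needs at most $CL^8\tau\le n$ observations for large $n$.

Let $k^\circ=\lfloor\rho_r\log_2\tau\rfloor$. Since $\rho_r<1/d$, we have $k^\circ<k^*$ for large $n$. Consider a stage $k\le k^\circ$ at which the cell $Q_0$ containing $x_0$ is a candidate, as it is for $k=1$. Put $h=2^{-k}$.

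On $Q_0$ we have $m\ge m(x_0)-c_2h^\beta$. On a cell at distance more than $\kappa$ from $Q_0$ we have
$$m\le m(x_0)-c_1\kappa^\beta h^\beta\le m(x_0)-2c_2h^\beta .$$
By Lemma 3, $Q_0$ beats all such candidates except with probability $Ce^{-cL^2}$. In that case $Q_0$ is eligible for selection, and no cell at distance more than $\kappa$ from it is eligible. So the next center is within distance $2\kappa+1$ of the next cell containing $x_0$, and the argument can be repeated.

After stage $k^\circ$ the selected cell lies within $(\kappa+1)2^{-k^\circ}$ of $x_0$. Whatever the later duels decide, stage $k$ moves the stored point by at most $C2^{-k}$. The final error is thus at most $C2^{-k^\circ}\le C\tau^{-\rho_r}$. Adding the failure probabilities of all duels and turns completes the proof of Theorem 1.

**Proof of Theorem 2**

(a) The rule works in stages $k=1,2,\dots$. In stage $k$, labels are read from the fractional part of $2^k$ times the first coordinate. A label consists of a parity bit and a table of counts, one for each cell of order $k$.

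The stage begins with a turn that clears the label of register 1, with repeated writes allowed. Until the last turn of the stage, every write to register 1 comes from the cell of order $k$ containing its current point.

A *trial* of a cell $Q$ uses two consecutive observations. Register 2 stores the first. It replaces it by the second exactly when the second lies in $Q$ and has the larger response, with ties decided by a coin. The trial succeeds if register 2 then holds a point of $Q$. A turn of register 1 adds the outcome to the table.

Let $T=m(X)+\varepsilon-\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent errors, and put
$$\psi(v)=P(T<v)+\tfrac12P(T=v).$$
Let $p(Q)$ be the average of $\psi(m(x))$ over $Q$, and $q=2^{-kd}$. The success probability differs from $q(1+p(Q))$ by at most $q^2$.

Choose the number of trials and the turn lengths so large that, except with probability $2^{-k}$, all turns write and all success frequencies are within $q^2$ of their means. These choices do not depend on $m$ or $F$. The last turn moves register 1 to a cell $Q_k$ with the largest count. By the Borel–Cantelli lemma, almost surely for all large $k$,
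$$p(Q_k)\ge\max_Qp(Q)-4q .$$
By Lebesgue's differentiation theorem, $\max_Qp(Q)\to\operatorname{ess\,sup}\psi(m(X))$.

Fix $\delta>0$ and write $m^*=m(x_0)$. By A2 there is $\delta'<\delta/2$ such that $A(\delta/2)\setminus A(\delta')$ has positive volume. Also $P(|\varepsilon-\varepsilon'|<\delta'/2)>0$. Hence $T$ falls in $(m^*-\delta,\ m^*-\delta'/2)$ with positive probability. Since $A(\delta'/2)$ has positive volume,
$$\operatorname{ess\,sup}\psi(m(X))\ge\psi(m^*-\delta'/2)>\psi(m^*-\delta).$$
Therefore $Q_k$ meets $A(\delta)$ for all large $k$. Throughout stage $k+1$, register 1 holds a point of $Q_k$ or $Q_{k+1}$. Letting $\delta\to0$ and using A2 proves (a).

(b) Let $m(x)=-|x|$, let $z$ be the midpoint of $D$, and put $Q=\{x:|x-z|\le1/4\}$. Let $m'(x)=1-|x-z|$ on $Q$, and $m'=m$ elsewhere. Both functions satisfy A1 and A2, with maximizers $0$ and $z$. Since $|m'-m|\le2$ and the errors are logistic, the likelihood ratio of one observation lies in $[e^{-2},e^2]$. It equals 1 outside $Q$.

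Suppose that under $m$ the stored average tends to 0 almost surely. Then only finitely many points of $Q$ are written. Let $\alpha_t$ be the conditional probability under $m$ of such a write at time $t$, given the earlier writes. Lévy's conditional Borel–Cantelli lemma gives $\sum_t\alpha_t<\infty$ almost surely.

Let $\lambda_t\in[e^{-2},e^2]$ be the one-step likelihood ratio, of $m'$ to $m$, for the process of writes. It equals 1 when a point outside $Q$ is written. When nothing is written and $\alpha_t<\operatorname{vol}(Q)$,
$$|\lambda_t-1|\le\frac{e^2\alpha_t}{\operatorname{vol}(Q)-\alpha_t}.$$
Thus $\Lambda=\prod_t\lambda_t$ is positive $P_m$-almost surely. This limit is the density, with respect to $P_m$, of the absolutely continuous part of the law of the writes under $m'$. Hence
$$P_{m'}(\text{the stored average tends to }0)\ge E_m\Lambda>0 .$$
So the average fails for $m$ or for $m'$. This completes the proof of Theorem 2.

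## 2 Examples

Table 1 evaluates the exponent of Theorem 1 in several cases. The entries are exact values, not simulation results.

**Table 1** The minimax exponent $\rho_r$ under normal errors. Bold entries equal the exponent with unlimited storage.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\beta=1,\ d=1$ | 1/4 | **1/3** | **1/3** | **1/3** |
| $\beta=2,\ d=1$ | 1/7 | 4/21 | **1/5** | **1/5** |
| $\beta=2,\ d=2$ | 1/8 | **1/6** | **1/6** | **1/6** |
| $\beta=6,\ d=1$ | 1/19 | 4/57 | 13/171 | **1/13** |

For a quadratic peak, three stored observations are necessary and sufficient for the unrestricted exponent in dimension one. Two are necessary and sufficient in every higher dimension.

Lemma 2 also applies outside regression. Take $q=1$ and repeat the argument for (11). If
$$0<\theta\le n^{-(1-3^{-r})/2}L^{-(r+3)/3},$$
then every $r$-register test of $N(0,1)$ against $N(\theta,1)$ has error probabilities adding up to at least $1-o(1)$. So no rule with a fixed number of registers estimates even a normal mean at the rate $n^{-1/2}$, uniformly over an interval of means.
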